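# A Sharp Threshold for the Rounding Constant in the Minimax Redundancy of Markov Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst case minimax redundancy of binary prefix codes for a class of sources equals $\lg d_n$, where $d_n$ is the Shtarkov sum, plus a rounding term in $[0,1]$. Drmota and Szpankowski found that this term may oscillate for a single source, but tends to $\gamma=0.5287\ldots$ for an interval of binary memoryless sources and for the class of all binary first order Markov sources. We determine how far this phenomenon extends. Fix the alphabet size $m$ and the order $r\ge0$, and let $d=m^r(m-1)$. For *every* class of Markov sources of order $r$, we prove that the rounding term is $\gamma+O((\log^d n/d_n)^{1/(d+1)})$. For each prescribed order of $d_n$ between $\log^d n$ and $n^{d/2-\varepsilon}$, we construct a countable class that attains this error, up to a constant factor, for infinitely many $n$. In particular, the rounding term tends to $\gamma$ whenever $\lg d_n-d\lg\lg n\to\infty$. If this difference is only bounded from below, the term can oscillate between values as close to $0$ and $1$ as we prescribe.

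**Index Terms:** Universal coding, worst case minimax redundancy, generalized Shannon code, Markov types, discrepancy, Diophantine approximation.

## 1 Introduction

A universal code pays for not knowing the source, and it pays again for having integer codeword lengths. The first cost is given by Shtarkov's formula for any class of sources. The second is at most one bit, but it depends on the arithmetic of the probabilities and has been evaluated for only a few classes. This paper asks how large a class must be before this arithmetic becomes irrelevant.

We begin with notation. Let $\mathcal A=\{0,\dots,m-1\}$ with $m\ge2$, and write $\lg=\log_2$ and $\log=\ln$. For a class $\mathcal S$ of sources and $x\in\mathcal A^n$, put

$$P^*(x)=\sup_{P\in\mathcal S}P(x),\qquad d_n(\mathcal S)=\sum_xP^*(x).$$

The worst case minimax redundancy is

$$R_n^*(\mathcal S)=\min_L\max_x\,[L(x)+\lg P^*(x)],$$

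where $L$ runs over integer length functions with $\sum_x2^{-L(x)}\le1$. We call

$$\rho_n(\mathcal S)=R_n^*(\mathcal S)-\lg d_n(\mathcal S)$$

the *rounding term*. Shtarkov [12] proved that $0\le\rho_n\le1$.

We denote by $\mathcal M_r$ the set of all Markov sources of order $r\ge0$, with arbitrary initial distributions and with zero transition probabilities allowed. Thus $\mathcal M_0$ consists of the memoryless sources. There are $d=m^r(m-1)$ free transition probabilities.

The asymptotics of $d_n$ for regular parametric families are well understood (cf. [7, 11, 13]). The rounding term was analyzed by Drmota and Szpankowski [4], who identified the constant

$$\gamma=-\frac{\log\log2}{\log2}=0.5287\ldots$$

For one binary memoryless source with parameter $p$, they showed that $\rho_n\to\gamma$ when $\lg((1-p)/p)$ is irrational, and they gave an oscillating formula in the rational case. When $p$ ranges over a nondegenerate interval, they obtained $\rho_n=\gamma+O(n^{-1/9}\log n)$, with exponent $1/3$ in place of $1/9$ if the interval avoids $0$ and $1$. For the class of all binary first order Markov sources they obtained $\gamma+o(1)$.

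Later work on integer lengths mostly treats a known distribution. Baer [1, 2] gave algorithms and bounds for the maximal redundancy. Merhav and Szpankowski [9] characterized convergence and oscillation of the average redundancy of the Shannon code for a Markov source (see also [5]). They remark that the minimax problem for the memoryless and Markov classes does not have these two modes. We know of no earlier result that covers arbitrary subclasses, such as curves, Cantor sets or countable sets of sources.

We show that the two modes survive for infinite classes, and that the transition takes place at redundancy $d\lg\lg n$. Theorem 1 bounds $|\rho_n-\gamma|$ for every subclass of $\mathcal M_r$ in terms of $d_n$ alone. Theorem 2 shows that neither the exponent nor the logarithmic factor in this bound can be improved for $\log^dn\le d_n\le n^{d/2-\varepsilon}$. Theorem 3 shows that at the threshold no interval smaller than Shtarkov's $[0,1]$ works for all classes.

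The shape of the answer has a simple explanation. In natural logarithmic coordinates, about $M^{d+1}\log^dn$ distinguishable sources have rational parameters with a common denominator at most $M$. Each of them biases the Kraft sum by about $1/M$, and a class can be chosen so that these biases have the same sign. The upper bound says that no class does worse.

For the upper bound we follow [4] in reducing the problem to exponential sums. Their estimate uses an explicit second derivative of $\lg P^*$, which is not available for a general class. We use only the convexity of $\lg P^*$ as a function of the transition counts.

Section 2 states the results. Section 3 proves the upper bound, and Section 4 contains the constructions.

## 2 Summary of Main Results

Throughout, $m$ and $r$ are fixed and $n\ge r+2$. We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ when $A\ll B\ll A$. Constants depend only on $m$ and $r$ unless stated otherwise.

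### 2.1 A Bound for Every Class

**Theorem 1** *Let $\mathcal S$ be any nonempty subset of $\mathcal M_r$.*

*(i) We have*

$$|\rho_n(\mathcal S)-\gamma|\le C\left(\frac{\log^dn}{d_n(\mathcal S)}\right)^{1/(d+1)}. \tag{1}$$

*(ii) If all transition probabilities in $\mathcal S$ are at least $\beta>0$, then*

$$|\rho_n(\mathcal S)-\gamma|\le C_\beta\, d_n(\mathcal S)^{-1/(d+1)}.$$

*In this case $\rho_n(\mathcal S)\to\gamma$ whenever $\mathcal S$ contains infinitely many different transition matrices.*

By (1), the condition

$$\lg d_n(\mathcal S)-d\lg\lg n\to\infty \tag{2}$$

implies $R_n^*(\mathcal S)=\lg d_n(\mathcal S)+\gamma+o(1)$.

**Remark.** For the binary memoryless class, (1) improves the bound $O(n^{-1/9}\log n)$ on $\rho_n-\gamma$ in [4, Theorem 3] to $O(n^{-1/4}\log^{1/2}n)$. For the Markov class of [4, Theorem 5], it replaces $o(1)$ by $O(n^{-1/3}\log^{2/3}n)$. Our codewords are binary, and the limit does not depend on $m$. The $m$-dependent constant displayed in [4] is the one that the same Kraft computation gives for $m$-ary codewords.

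### 2.2 Lower Bounds and Examples

The main construction shows that (1) has the right order.

**Theorem 2** *Let $0<\varepsilon<d/2$, and let $\log^dn\le N_n\le n^{d/2-\varepsilon}$ for large $n$. There is $c=c(m,r,\varepsilon)>0$ such that, for every large $n$, some finite class $\mathcal S\subset\mathcal M_r$ satisfies*

$$\tfrac12N_n\le d_n(\mathcal S)\le3N_n,\qquad|\rho_n(\mathcal S)-\gamma|\ge c\left(\frac{\log^dn}{N_n}\right)^{1/(d+1)}. \tag{3}$$

*Moreover, a single countable class satisfies (3) for infinitely many $n$. All sources in these classes are stationary and have positive transition probabilities.*

The next result shows that divergence in (2) cannot be weakened to boundedness from below.

**Theorem 3** *For every $\varepsilon>0$ there is a countable class $\mathcal S\subset\mathcal M_r$ of stationary sources with positive transition probabilities such that $\lg d_n(\mathcal S)\ge d\lg\lg n-O_\varepsilon(1)$ for all $n$, while*

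$$\liminf_{n\to\infty}\rho_n(\mathcal S)\le\varepsilon,\qquad\limsup_{n\to\infty}\rho_n(\mathcal S)\ge1-\varepsilon.$$

We also give two explicit examples. The first is a simple infinite class for which the constant $\gamma$ is wrong. The second shows that, outside $\mathcal M_r$, even a very large class need not have this constant.

**Theorem 4** *(i) Let $\mathcal S$ consist of the binary memoryless sources with parameters $1/(1+2^j)$, $j=0,1,2,\dots$. Then*

$$\limsup_{n\to\infty}\rho_n(\mathcal S)\ge\lg(3/2)=0.5849\ldots>\gamma.$$

*(ii) For the class of all stationary ergodic binary sources, $\rho_n\to1$.*

Our common tool is a form of the Kraft criterion behind the generalized Shannon code of [4]. Let $\langle y\rangle$ be the fractional part of $y$, and define the $1$-periodic function

$$Z_{\mathcal S}(t)=\sum_{x:\,P^*(x)>0}P^*(x)\,2^{\langle t-\lg P^*(x)\rangle}.$$

Each summand is $P^*(x)$ rounded up to the set $\{2^{t+i}:i\in\mathbb Z\}$. Hence $Z_{\mathcal S}(t)$ is monotone and subadditive in $\mathcal S$, and it lies between $d_n(\mathcal S)$ and $2d_n(\mathcal S)$. We write $Z_P$ for $Z_{\{P\}}$.

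**Lemma 1** *If $Z_{\mathcal S}(t)<2^t$, then $R_n^*(\mathcal S)\le t$. If $Z_{\mathcal S}(t)>2^t$, then $R_n^*(\mathcal S)>t$.*

**Proof.** A code has redundancy at most $t$ exactly when $L(x)\le\lfloor t-\lg P^*(x)\rfloor$ for all $x$ with $P^*(x)>0$. These largest admissible lengths have Kraft sum $2^{-t}Z_{\mathcal S}(t)$. A sum above $1$ rules out every code. A sum below $1$ also leaves room for the words with $P^*(x)=0$. ∎

## 3 Analysis of an Arbitrary Class

We use three classical facts.

**(A) Erdős–Turán and Koksma inequalities** (cf. [6]). Let $f$ be $1$-periodic with variation $V$ over a period. For finitely many reals $y_k$, weights $w_k\ge0$ and any integer $H\ge1$,

$$\Big|\sum_kw_k\Big(f(y_k)-\int_0^1f\Big)\Big|\ll V\Big(\frac1H\sum_kw_k+\sum_{h=1}^H\frac1h\Big|\sum_kw_k\exp(2\pi ihy_k)\Big|\Big).$$

**(B) Kusmin–Landau inequality** (cf. [10]). Suppose the differences $y_{j+1}-y_j$ of a finite sequence are monotone and lie in $[a+\lambda,a+1-\lambda]$, where $a\in\mathbb Z$ and $\lambda>0$. Then $|\sum_j\exp(2\pi iy_j)|\le1/\lambda$.

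**(C) Reduced bases** (cf. [8]). Every Euclidean lattice of rank at most $d$ has a basis $(v_i)$ for which $\prod\|v_i\|$ is at most $C_d$ times the covolume. Such a basis satisfies $\sum|t_i|\,\|v_i\|\ll\|\sum t_iv_i\|$ for all real $t_i$.

### 3.1 Types, Blocks and Cells

The *states* are the words $s\in\mathcal A^r$. An *edge* $e=(s,a)\in E=\mathcal A^{r+1}$ leads from $s$ to the state formed by its last $r$ letters. For $r=0$ there is one state with $m$ loops. A word $x\in\mathcal A^n$ is a walk of $n-r$ edges. Its *type* consists of its first state $s_0$, its last state $s_1$ and its vector $k=(k_e)$ of edge counts.

For a vector $v$ indexed by edges, let $v_s$ be its sum over the edges leaving $s$. In a term indexed by $e$, the letter $s$ denotes the state that $e$ leaves. Put $\hat p_e(k)=k_e/k_s$.

Fix $s_0$, $s_1$ and a support $E'\subseteq E$ that occur together, and let $\mathcal K\subset\mathbb Z^{E'}$ be the set of corresponding count vectors. There are $O(1)$ such choices. Let $\Lambda$ be the lattice of all $v\in\mathbb Z^{E'}$ that have coordinate sum zero and have equal inflow and outflow at each state. Its rank is $d$ when $E'=E$ and at most $d$ otherwise. By Euler's criterion, $\mathcal K$ is the set of all vectors with positive coordinates in one coset of $\Lambda$.

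By Whittle's formula [14], in its spanning tree form, the number of words of a given type is

$$N(k)=\tau(k)\,\frac{k_{s_1}!\prod_{s\ne s_1}(k_s-1)!}{\prod_ek_e!}.$$

Here $s$ runs over the visited states, and $\tau(k)$ is the sum of $\prod_{e\in T}k_e$ over the trees $T\subseteq E'$ that span these states and are directed toward $s_1$. Extend $N$ to positive real vectors using the gamma function. The polynomial $\tau$ is multilinear with nonnegative coefficients, so $0\le\partial_e\log\tau\le1/k_e$. For $y>0$, the digamma function at both $y$ and $y+1$ equals $\log y+O(1/y)$. Therefore

$$\partial_e\lg N(k)=-\lg\hat p_e(k)+O(1/k_e). \tag{4}$$

Consider the sources in $\mathcal S$ whose initial distribution $\pi$ has $\pi(s_0)>0$ and whose transition probabilities $p_e$ are positive on $E'$. If there are none, $\mathcal K$ contributes nothing and we discard it. Otherwise, taking the supremum over them, set

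$$F(k)=\sup\Big(\lg\pi(s_0)+\sum_ek_e\lg p_e\Big),\qquad w(k)=N(k)2^{F(k)}.$$

Then $\lg P^*(x)=F(k)$ on the type. The function $F$ is finite and convex, and $F(k)\le k\cdot\lg\hat p(k)$.

For a positive real vector $k$ define

$$g_k(v)=\sum_ek_e\Big(\frac{v_e}{k_e}-\frac{v_s}{k_s}\Big)^2,\qquad\|v\|_k^2=g_k(v)+\sum_e\Big(\frac{v_e}{k_e}\Big)^2.$$

Expanding the square gives $g_k(v)=\sum_ev_e^2/k_e-\sum_sv_s^2/k_s$, where $s$ runs over the states left by an edge of $E'$. Thus the bilinear form of $g_k$, evaluated at $(u,v)$, is the derivative of $v\cdot\log\hat p(k)$ in direction $u$. Also,

$$\|v\|_k^2\le2\sum_ev_e^2/k_e\qquad(k\in\mathcal K). \tag{5}$$

**Lemma 2** *Suppose $1/4\le k'_e/k_e\le4$ for all $e$, and put $\xi=\lg\hat p(k')-\lg\hat p(k)$. Then*

$$\|v\|_{k'}\ll(1+\|k'-k\|_k)\|v\|_k, \tag{6}$$

$$g_k(k'-k)\asymp\sum_ek_e\xi_e^2\asymp\xi\cdot k'\asymp\xi\cdot(k'-k). \tag{7}$$

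**Proof.** Put $\eta_e=v_e-v_sk_e/k_s$ and $\zeta_e=k'_e-k'_sk_e/k_s$. Then

$$g_{k'}(v)=\sum_e\frac{(\eta_e-\zeta_ev_s/k'_s)^2}{k'_e},\qquad\sum_e\frac{\eta_e^2}{k_e}=g_k(v),\qquad\sum_e\frac{\zeta_e^2}{k_e}=g_k(k'-k).$$

Since $|v_s|/k'_s\le4\|v\|_k$, the triangle inequality gives (6).

Next let $z_e=2^{\xi_e}\in[1/16,16]$. We have

$$\begin{aligned}
g_k(k'-k)&=\sum_ek_e(k'_s/k_s)^2(z_e-1)^2,\\
(\log2)\,\xi\cdot k'&=\sum_ek_e(k'_s/k_s)(z_e\log z_e-z_e+1),\\
-(\log2)\,\xi\cdot k&=\sum_ek_e(z_e-1-\log z_e).
\end{aligned}$$

In each sum, the term indexed by $e$ is of order $k_e\xi_e^2$. This proves (7). ∎

A *block* is a nonempty set of the form $\{k\in\mathcal K:K_e\le k_e<2K_e\text{ for all }e\}$, where the $K_e$ are powers of two. We divide each block into *cells* according to the values of the *indices*

$$\lfloor\sqrt{K_e}\,\lg\hat p_e(k)\rfloor,\qquad e\in E'.$$

All these conditions are linear inequalities in $k$, so a cell is the intersection of $\mathcal K$ with a convex set.

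In each cell $B$ choose a point $b$, and put $\alpha=\lg\hat p(b)$. By (7), there is a constant $C_0$ with $\|k-b\|_b\le C_0$ on $B$. Define a convex neighborhood of $B$ and its mass by

$$\Omega_B=\{k\in\mathbb R^{E'}:\tfrac14\le k_e/b_e\le4\text{ for all }e,\ \|k-b\|_b\le C_0+1\},\qquad W_B=\sum_{k\in\mathcal K\cap\Omega_B}w(k).$$

We factor the weight as

$$w(k)=\nu(k)2^{G(k)},\qquad\nu(k)=N(k)2^{\alpha\cdot k},\qquad G(k)=F(k)-\alpha\cdot k.$$

The function $G$ is convex.

**Lemma 3** *There are $O(\log^dn)$ blocks in all. Moreover, $W_B\ll1$ and $\sum_BW_B\ll d_n(\mathcal S)$. For $k\in\Omega_B$ and every $v$,*

$$|\partial_v\lg\nu(k)|\ll\|v\|_b. \tag{8}$$

**Proof.** The set $\mathcal K$ lies in an affine space of dimension at most $d$. Different blocks lie in different regions of the arrangement of the $O(\log n)$ hyperplanes $k_e=2^j-1/2$, $2^j\le n$. There are $O(\log^dn)$ such regions.

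For $k\in\mathcal K\cap\Omega_B$, (7) gives $G(k)\le(\lg\hat p(k)-\alpha)\cdot k\ll1$. The numbers $\nu(k)$, $k\in\mathcal K$, are probabilities of disjoint events for a chain that starts at $s_0$ and has transition probabilities $\hat p(b)$ on $E'$. Hence $W_B\ll1$.

If $k\in\Omega_B$, then each $K_e$ is within a factor $8$ of $k_e$. By (7), we also have $\sqrt{K_e}\,|\alpha_e-\lg\hat p_e(k)|\ll1$. So a given $k$ lies in $O(1)$ of the sets $\Omega_B$, which bounds $\sum_BW_B$.

Finally, (4) gives $\partial_v\lg\nu(k)=(\alpha-\lg\hat p(k))\cdot v+O(\|v\|_b)$. Integrate the derivative of $v\cdot\lg\hat p$ along the segment from $b$ to $k$. The Cauchy–Schwarz inequality and (6) bound the result by $O(\|k-b\|_b\|v\|_b)$, which proves (8). ∎

### 3.2 Exponential Sums

For an integer $h\ge1$ put

$$S_B(h)=\sum_{k\in B}w(k)\exp(2\pi ihF(k)),\qquad\omega_B(h)=\max_{v\in\Lambda\setminus\{0\}}\frac{\operatorname{dist}(h\,\alpha\cdot v,\mathbb Z)}{h\|v\|_b},$$

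with $\omega_B(h)=0$ if $\Lambda=\{0\}$. The maximum exists because the quotient tends to zero as $v\to\infty$. The number $\omega_B(h)$ measures how far the cell is from the rational parameters with denominator $h$. We show that far cells contribute little and that there are few near cells.

**Lemma 4** *With $\omega=\omega_B(h)$, we have*

$$|S_B(h)|\ll W_B\Big(2^{-\omega/16}+\frac1{h(1+\omega)}\Big).$$

**Proof.** The claim is trivial for $\omega<2$. Otherwise take a maximizing $v$ and put $\ell=1/\|v\|_b$. Then $\ell\ge2h\omega\ge4$, so $T=\lfloor\ell/4\rfloor$ satisfies $T\ge\ell/8$.

Consider a coset of $\mathbb Zv$ that meets $B$. By convexity, the intersection is a progression $k^0+jv$, $0\le j\le J$, with $J\le2C_0\ell$. Since $\|Tv\|_b\le1/4$, we have $T|v_e|\le b_e/4$. Hence the extended progression, $-T\le j\le J+T$, lies in $\mathcal K\cap\Omega_B$. Let $W$ be its total weight. The sum of $W$ over all cosets is at most $W_B$, so it suffices to prove the bound for one progression with $W$ in place of $W_B$.

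Write $w_j,\nu_j,G_j$ for the values along the extended progression. By (8), $\nu_j\asymp\nu_0$, and the sequence $\nu_j$ has total variation $O(\nu_0)$. The slopes $\sigma_j=G_{j+1}-G_j$ are nondecreasing.

Let $0\le j\le J$. If $\sigma_j>\omega/(2\ell)$, then $G_{j+T}\ge G_j+\omega/16$, so $w_j\ll2^{-\omega/16}w_{j+T}$. If $\sigma_j<-\omega/(2\ell)$, then likewise $w_j\ll2^{-\omega/16}w_{j-T}$. These two ranges contribute $O(2^{-\omega/16}W)$.

The remaining indices form an interval. There the phase $hF$ has monotone differences $h\,\alpha\cdot v+h\sigma_j$. With $\lambda=h\omega/(2\ell)$, they lie within $\lambda$ of a fixed number whose distance from $\mathbb Z$ is $2\lambda$. By (B), every unweighted partial sum over this interval has modulus at most $1/\lambda$.

The sequence $2^{G_j}$ is positive and convex, so its variation on $[0,J]$ is at most twice its maximum there. Therefore $w_j$ has variation $O(w^*)$ on $[0,J]$, where $w^*=\max_{0\le j\le J}w_j$. Partial summation bounds the remaining contribution by $O(w^*\ell/(h\omega))$.

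Convexity also gives $\max(G_{j-i},G_{j+i})\ge G_j$ for $1\le i\le T$. Hence $W\gg Tw^*\gg\ell w^*$, and the lemma follows. ∎

**Lemma 5** *For $h\ge1$ and $R\ge1$, each block contains $O((hR)^d)$ cells with $\omega_B(h)\le R$.*

**Proof.** Call an edge *rare* if $K_e\le R^2$. Let $V$ be the real span of $\Lambda$, and let $V'$ be the subspace of $V$ on which all rare coordinates vanish. The lattice $\Lambda'=\Lambda\cap V'$ spans $V'$. There are only $O(1)$ possibilities for these spaces, so $\Lambda'$ has a basis $(u_j)$ with bounded coordinates.

Suppose $\omega_B(h)\le R$. Choose a basis $(v_i)$ of $\Lambda'$ as in (C) for the norm $\|\cdot\|_b$. Define a linear form $a_B$ on $V'$ by letting $a_B(v_i)$ be an integer nearest to $h\,\alpha\cdot v_i$. This form takes integer values on $\Lambda'$, and

$$|\alpha\cdot v-a_B(v)/h|\ll R\|v\|_b\qquad(v\in V'). \tag{9}$$

By (5), $\|u_j\|_b\ll1/R$, so $a_B(u_j)=h\,\alpha\cdot u_j+O(h)$. The coordinates of $\alpha$ vary by $O(1)$ over the block. Consequently only $O(h^d)$ different forms $a_B$ occur.

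It remains to show that $O(R^d)$ cells share a given form. Let $B$ and $B'$ be two of them, with chosen points $b,b'$ and vectors $\alpha,\alpha'$. Put

$$\Delta^2=\sum_eK_e(\alpha'_e-\alpha_e)^2.$$

The projection of $V$ onto the rare coordinates has a bounded linear right inverse on its image. We can therefore write $b'-b=v+z$, where $v\in V'$, the vector $z$ agrees with $b'-b$ on the rare edges, and $\max_e|z_e|\ll R^2$.

On a rare edge we have $|z_e|\le K_e\le R^2$, and on any other edge we have $K_e>R^2$. So (5) gives $\|z\|_b+\|z\|_{b'}\ll R$. Together with (7), this yields $\|v\|_b+\|v\|_{b'}\ll\Delta+R$. Applying (7) again, and then (9) for both cells, we obtain

$$\Delta^2\ll(\alpha'-\alpha)\cdot v+(\alpha'-\alpha)\cdot z\ll R(\Delta+R)+R^2.$$

Thus $\Delta\ll R$. Once $B$ is fixed, each index of $B'$ has $O(R)$ possible values.

For each state left by an edge of $E'$, select an outgoing edge $e^*$ with the largest $K_{e^*}$. At most $d$ edges of $E'$ are unselected. If the index of an unselected edge $e$ is fixed, then $\hat p_e$ varies by

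$$O(\hat p_eK_e^{-1/2})=O(\sqrt{K_e}/K_{e^*})=O(K_{e^*}^{-1/2}).$$

The probabilities leaving a state sum to one, and $\hat p_{e^*}\ge1/(2m)$. Hence the unselected indices determine each selected index up to $O(1)$ choices. This leaves $O(R^d)$ cells. ∎

### 3.3 Proof of Theorem 1

Fix a block, and let $X$ be the sum of $W_B$ over its cells. We claim that, uniformly in $t$,

$$\Big|\sum_{k\text{ in the block}}w(k)\Big(2^{\langle t-F(k)\rangle}-\frac1{\log2}\Big)\Big|\ll X^{d/(d+1)}. \tag{10}$$

This is immediate if $X\le1$. Otherwise let $H=\lfloor X^{1/(d+1)}\rfloor$, and for $h\le H$ put $R=X^{1/d}/h\ge1$. Since $W_B\ll1$, Lemma 5 gives

$$\sum_BW_B2^{-\omega_B(h)/16}\ll\sum_{j\ge1}(hj)^d2^{-j/16}\ll h^d$$

and

$$\sum_B\frac{W_B}{h(1+\omega_B(h))}\ll\frac X{hR}+\sum_{1\le2^j\le2R}(h2^j)^{d-1}\ll X^{1-1/d}\log(2X).$$

The function $2^{\langle t-y\rangle}$ of $y$ has variation $2$ and mean $1/\log2$. By (A) and Lemma 4, the left side of (10) is therefore

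$$\ll X/H+H^d+X^{1-1/d}\log^2(2X)\ll X^{d/(d+1)},$$

as claimed.

Now sum (10) over all blocks. Hölder's inequality and Lemma 3 give, for every $t$,

$$\Big|\frac{Z_{\mathcal S}(t)}{d_n(\mathcal S)}-\frac1{\log2}\Big|\le\eta,\qquad\text{where }\ \eta=C\Big(\frac{\log^dn}{d_n(\mathcal S)}\Big)^{1/(d+1)}.$$

If $\eta\le1$, Lemma 1 places $\rho_n(\mathcal S)$ between $\lg(1/\log2-\eta)$ and $\lg(1/\log2+\eta)$. Since $\gamma=\lg(1/\log2)$, this proves (i). If $\eta>1$, then (i) follows from $0\le\rho_n\le1$.

For (ii), and for the next section, we need a standard concentration estimate. Given a source $P$, let $\mathcal U_P$ be the set of words with $|k_e-p_ek_s|\le\sqrt n\log n$ for all $e\in E$.

**Lemma 6** *Suppose all transition probabilities of $P$ are at least $\beta$, where $\beta^{r+1}\ge n^{-1/4}$. Then $1-P(\mathcal U_P)\ll\exp(-\frac12\log^2n)$. For $n\ge n_0(m,r)$, every word in $\mathcal U_P$ satisfies*

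$$k_s\gg\beta^rn,\qquad|\lg\hat p_e(k)-\lg p_e|\ll\frac{\log n}{\beta^{r+1}\sqrt n}\qquad\text{for all }s,e.$$

**Proof.** The quantity $k_e-p_ek_s$ is a sum of at most $n$ martingale differences bounded by one. Azuma's inequality gives the first assertion.

If $e$ leads from $s$ to $s'$, then on $\mathcal U_P$ we have $k_{s'}\ge k_e-1\ge\beta k_s-2\sqrt n\log n$. Some state has count at least $(n-r)/m^r$, and every state can be reached from it in $r$ steps. So all state counts are at least $\beta^r(n-r)/m^r-2r\sqrt n\log n\gg\beta^rn$. Finally, $|\hat p_e/p_e-1|\le\sqrt n\log n/(\beta k_s)$. ∎

In (ii) we may assume that $n$ is large in terms of $\beta$, because $d_n\le m^n$. By Lemma 6, there is $c_\beta>0$ such that a type with some $k_e<c_\beta n$ lies outside every $\mathcal U_P$. Such a type has weight $O(\exp(-\frac12\log^2n))$. There are only polynomially many types, so these types have total weight $O(1)$.

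The other types meet only $O_\beta(1)$ blocks. Summing (10) over those blocks gives $Z_{\mathcal S}(t)=d_n/\log2+O_\beta(d_n^{d/(d+1)})$, and we conclude as before.

Lastly, for any fixed finite set of sources with distinct positive transition matrices, the sets $\mathcal U_P$ are disjoint when $n$ is large. So $d_n(\mathcal S)\to\infty$ if infinitely many matrices occur. This completes the proof of Theorem 1. ∎

## 4 Analysis of the Extremal Classes

Call a finite class $\mathcal F$ *separated* at length $n$ if $d_n(\mathcal F)\ge|\mathcal F|-1$. Subclasses of a separated class are separated, since each source adds at most one to $d_n$. A class is separated if its members have disjoint events $\mathcal U_P$ with $\sum_P(1-P(\mathcal U_P))\le1$.

In a separated class, the probabilities that remain after removing one maximal term for each word have total mass at most one. Therefore

$$\sum_{P\in\mathcal F}Z_P(t)-2\le Z_{\mathcal F}(t)\le\sum_{P\in\mathcal F}Z_P(t). \tag{11}$$

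### 4.1 Three Lemmas

A bias of $Z_{\mathcal S}$ at $t$ affects the redundancy only if Kraft's inequality becomes tight near that $t$. We arrange this by adjusting the number of sources. We use the convention $d_n(\emptyset)=0$.

**Lemma 7** *Let $1\le z\le2$, $0<\eta\le1$ and $N\ge1$. Let $\mathcal G$ be a separated class with at least $2N$ members, and suppose that for some $t$ we have $Z_P(t)\ge z+\eta$ for all $P\in\mathcal G$. Then there is $\mathcal F\subseteq\mathcal G$ with the following property. Whenever $\mathcal S=\mathcal F\cup\mathcal T$ and $D:=d_n(\mathcal T)+2\le\eta N/4$,*

$$N/2\le d_n(\mathcal S)\le3N,\qquad\rho_n(\mathcal S)\ge\lg z-2D/N.$$

*If instead $Z_P(t)\le z-\eta$ for all $P\in\mathcal G$, the same holds with the last inequality replaced by $\rho_n(\mathcal S)\le\lg z+2D/N$.*

**Proof.** Shift $t$ by an integer so that $N'=2^t/z$ lies in $[N,2N)$. Let $\mathcal F$ consist of any $\lfloor N'\rfloor$ members of $\mathcal G$. Then $|d_n(\mathcal S)-N'|\le D\le N/4$.

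In the first case, (11) and $\eta N\ge8$ give

$$Z_{\mathcal S}(t)\ge(N'-1)(z+\eta)-2\ge2^t+\eta N-5>2^t.$$

By Lemma 1, $\rho_n(\mathcal S)>t-\lg(N'+D)\ge\lg z-2D/N$.

In the second case, $Z_{\mathcal S}(t)\le N'(z-\eta)+2D<2^t$. Hence $\rho_n(\mathcal S)\le t-\lg(N'-D)\le\lg z+2D/N$. ∎

Next we produce many separated sources whose log-probabilities take few values modulo one. Constants in the following lemma may depend on $\varepsilon$.

**Lemma 8** *Fix $0<\varepsilon<d/2$. There is $c_1\in(0,1]$ such that, for all large $n$ and all integers $M\ge1$ with $M^{d+1}\le n^{d/2-\varepsilon}$, there is a separated class $\mathcal G_{n,M}\subset\mathcal M_r$ of at least $c_1M^{d+1}\log^dn$ stationary sources with positive transition probabilities. Each member $P$ has two further properties:*

*(a) For some positive integer $q\le M$, we have $\lg P(x)-\lg P(x')\in q^{-1}\mathbb Z$ whenever $x$ and $x'$ have the same first state and the same last state.*

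*(b) $P(X_1\ne0)\ll1/\log n$.*

**Proof.** We first find well spaced rational points, by the usual argument for regular systems (cf. [3]). By Minkowski's theorem, for every $y\in\mathbb R^d/\mathbb Z^d$ there is a positive integer $q\le M$ with $\max_i\operatorname{dist}(qy_i,\mathbb Z)\le M^{-1/d}$. For a given $q$, such points $y$ have measure at most $2^d/M$. So the values $q\le2^{-d-1}M$ account for at most half of the torus.

Put $\delta=M^{-1-1/d}$. Every other point of the torus is within $2^{d+1}\delta$, in the maximum norm, of a rational point with common denominator at most $M$. Take a maximal set of such rational points with mutual distances at least $\delta$. The balls of radius $(2^{d+1}+1)\delta$ around them cover half of the torus, so their number is $\gg M^{d+1}$.

Let $J=\lfloor\kappa\lg n\rfloor$, where $\kappa>0$ will be chosen small. Lifting our points to $[0,J)^d$ gives a set $Y$ of $\asymp M^{d+1}J^d$ points with mutual distances at least $\delta$.

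We now attach a source to each $y\in Y$. Let $u_1,\dots,u_d$ be a basis of the lattice $\Lambda$ for $E'=E$, and let $e_0$ be the loop $0^{r+1}$. Fix $\xi_1,\dots,\xi_d\in\mathbb R^E$ such that $\xi_i\cdot u_j$ is $1$ for $i=j$ and $0$ otherwise. The $u_j$ have coordinate sum zero, so we may subtract constant vectors and assume that every $\xi_i$ vanishes at $e_0$. Fix an integer $C_1\ge1+\max_e\sum_i|\xi_{i,e}|$, and put

$$\theta_{e_0}=0,\qquad\theta_e=\sum_iy_i\xi_{i,e}-C_1J\quad(e\ne e_0).$$

Then $-2C_1J\le\theta_e\le-J$ for $e\ne e_0$. Moreover, $\theta\cdot u_j-y_j$ is an integer that does not depend on $y$.

Let $\mathbf A(s,s')$ be the sum of $2^{\theta_e}$ over the edges from $s$ to $s'$. Let $\lambda$ be the Perron eigenvalue of $\mathbf A$, and let $f$ be a positive right eigenvector. We take for $P$ the stationary source with

$$p_e=\frac{2^{\theta_e}f(s')}{\lambda f(s)}\qquad(e\text{ from }s\text{ to }s').$$

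For $v\in\Lambda$ we have $v\cdot\lg p=v\cdot\theta$. The count vectors of the two words in (a) differ by an element of $\Lambda$, so (a) holds with $q$ the denominator of $y$.

We have $1\le\lambda\le m$, because $e_0$ has weight one and all row sums are at most $m$. If $\mu$ is the stationary distribution on edges, then

$$-\lg m\le\sum_e\mu_e\lg p_e=\sum_e\mu_e\theta_e-\lg\lambda\le-J(1-\mu_{e_0}).$$

This proves (b).

It remains to check separation. Exactly one walk of length $r$ leads from any state to any other, so all entries of $\mathbf A^r$ lie in $[2^{-2C_1Jr},1]$. Hence $f(s)/f(s')\le2^{2C_1Jr}$, and

$$p_e\ge\beta:=2^{-2C_1J(r+1)}/m.$$

Choose $\kappa$ so small that $\beta^{r+1}\ge n^{-\varepsilon/(2d)}$ for large $n$. If the sets $\mathcal U_P$ belonging to $y$ and $y'$ intersect, Lemma 6 gives

$$\max_j|y_j-y'_j|\ll n^{-1/2+\varepsilon/(2d)}\log n.$$

Since $\delta\ge n^{-1/2+\varepsilon/d}$, this forces $y=y'$ for large $n$. There are polynomially many sources, so the probability bound in Lemma 6 shows that the class is separated. ∎

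Property (b) allows us to combine different lengths in one class.

**Lemma 9** *For each large $n$, choose one class $\mathcal G_n=\mathcal G_{n,M(n)}$ from Lemma 8. There is a sequence $n_1<n_2<\cdots$ such that*

$$d_{n_j}\Big(\bigcup_{i\ne j}\mathcal G_{n_i}\Big)\le\log\log n_j\qquad\text{for all }j.$$

**Proof.** Choose the sequence to grow so fast that two conditions hold. First, $\sum_{i<j}|\mathcal G_{n_i}|\le\log\log n_j-2$. Second, every source in a class $\mathcal G_{n_i}$ with $i>j$ has $P(X_1\ne0)\le m^{-n_j}$, which is possible by (b). By stationarity, these later sources give probability at most $m^{-n_j}$ to each word other than $0^{n_j}$. Their union therefore contributes at most $2$. ∎

### 4.2 Proof of Theorem 2

Write $N=N_n$, and set

$$M=\Big\lceil\Big(\frac{8N}{c_1\log^dn}\Big)^{1/(d+1)}\Big\rceil,\qquad Q=m^{2r}M,\qquad\eta=\frac1{12Q}.$$

For large $n$ we have $M^{d+1}\le N$. So Lemma 8 applies, and $\mathcal G_{n,M}$ has at least $8N$ members.

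Let $P$ be one of them. By (a), $\lg P(x)$ takes at most $Q$ values modulo one. These values cut the circle into at most $Q$ arcs, on each of which $Z_P'(t)=Z_P(t)\log2\ge\log2$. Hence the set of $t\in[0,1)$ with $|Z_P(t)-1/\log2|<2\eta$ has measure at most

$$\frac{4\eta Q}{\log2}=\frac1{3\log2}<\frac12.$$

By averaging, there is a $t$ at which at least half of the sources satisfy $|Z_P(t)-1/\log2|\ge2\eta$. At least $2N$ of them deviate in the same direction. Apply Lemma 7 to these sources, with $z=1/\log2\pm\eta$ according to that direction, and call the resulting class $\mathcal F_n$.

With constants depending on $\varepsilon$, we have

$$|\lg z-\gamma|\ge\eta/2,\qquad\eta\asymp(\log^dn/N)^{1/(d+1)},\qquad\eta N\gg\log^dn.$$

If $d_n(\mathcal T)\le\log\log n$, then $D=o(\eta N)$ in Lemma 7. So for large $n$, every such class $\mathcal F_n\cup\mathcal T$ satisfies (3).

Taking $\mathcal T=\emptyset$ proves the first assertion. For the second, take $\mathcal S=\bigcup_j\mathcal F_{n_j}$, with $(n_j)$ from Lemma 9. ∎

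### 4.3 Proof of Theorem 3

Fix $\sigma\le1/8$ with $1/\sigma$ a positive integer. We use the classes $\mathcal G_{n,1}$ of Lemma 8, taking $d/4$ as the parameter of that lemma.

For $P\in\mathcal G_{n,1}$, the words that begin and end in the state $0^r$ have total probability $1-O(1/\log n)$, by (b). By (a), $\lg P(x)$ has a single value modulo one on these words. By the pigeonhole principle, these values lie in a common arc $(t,t+\sigma]$ for at least $2N$ sources, where $N=\frac12\sigma c_1\log^dn$. For large $n$, each of these sources satisfies

$$Z_P(t)\ge2^{1-\sigma}-o(1)\ge2-2\sigma,\qquad Z_P(t+\sigma)\le2^\sigma+o(1)\le1+\sigma.$$

Apply Lemma 7 twice with $\eta=\sigma$, taking $z=2-3\sigma$ and $z=1+2\sigma$. We obtain $\mathcal F_n^+,\mathcal F_n^-\subseteq\mathcal G_{n,1}$ such that

$$\rho_n(\mathcal F_n^+\cup\mathcal T)\ge\lg(2-3\sigma)-\frac\sigma2,\qquad\rho_n(\mathcal F_n^-\cup\mathcal T)\le\lg(1+2\sigma)+\frac\sigma2 \tag{12}$$

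whenever $d_n(\mathcal T)+2\le\sigma N/4$.

To keep $d_n$ large at all lengths, we add a sparse grid of sources. For an integer $K\ge1$, let $\mathcal B$ consist of the stationary sources with

$$p_{(s,a)}=2^{-Ki(s,a)}/m\qquad(a\ne0),$$

where the $i(s,a)$ are arbitrary positive integers. Note that $p_{(s,0)}\ge1/2$. By Lemma 6, the members with all $Ki(s,a)\le(\lg n)/(5r+5)$ form a separated class for large $n$. Thus $d_n(\mathcal B)\ge c_K\log^dn$ for all $n$, with $c_K>0$.

For an upper bound, replace every $i(s,a)$ by its minimum with $I=\lceil(\lg n)/K\rceil$, and denote the new transition probabilities by $p'_e$. They are no smaller than $p_e$ when $a\ne0$, and they are at least $(1-2/n)p_e$ when $a=0$. Hence, for large $n$, $P(x)\ll\prod_e(p'_e)^{k_e}$. The last product sums to $m^r$ over all $x$, and there are at most $I^d$ choices of $p'$. So $d_n(\mathcal B)\ll I^d$, with a constant independent of $K$. We can therefore fix $K$ so large that $d_n(\mathcal B)\le\sigma N/8$ for all large $n$.

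With $(n_j)$ from Lemma 9, set

$$\mathcal S=\mathcal B\cup\bigcup_{j\text{ even}}\mathcal F_{n_j}^+\cup\bigcup_{j\text{ odd}}\mathcal F_{n_j}^-.$$

Then $d_n(\mathcal S)\ge c_K\log^dn$ for all $n$. For large $j$, the two bounds in (12) apply alternately to $\rho_{n_j}(\mathcal S)$. Choosing $\sigma$ small in terms of $\varepsilon$ completes the proof. ∎

### 4.4 Proof of Theorem 4

(i) Let $P_j$ generate a one with probability $p_j=1/(1+2^j)$. For a word with $k$ ones,

$$P_j(x)=2^{-jk}(1+2^{-j})^{-n}.$$

Take $n=\lfloor2^J\log2\rfloor$ with $J\to\infty$. For $j\ge J$ we have $P_j(x)\le2^{-Jk}\le2P_J(x)$. Hence $d_n(\mathcal S)\le J+2$.

The events $|k-np_j|\le np_j/10$ are disjoint, since $p_j/p_{j+1}\ge3/2$. By Chebyshev's inequality, the $j$th event fails under $P_j$ with probability at most $100/(np_j)$. These bounds sum to $O(2^{-\sqrt J})$ over $j\le J-\sqrt J$, so the corresponding sources form a separated class.

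Furthermore,

$$n\lg(1+2^{-j})=2^{J-j}+O(2^{-j}+2^{J-2j}).$$

Thus $\lg P_j(x)$ is within $o(1)$ of an integer, uniformly in $x$ and in $J/2+\sqrt J\le j\le J-\sqrt J$. Fix $0<\sigma<1$, and let $t=i-\sigma$ with $i$ an integer. The $J/2-o(J)$ sources in this range have $Z_{P_j}(t)=2^{1-\sigma}+o(1)$, and all others have $Z_{P_j}(t)\ge1$. By (11),

$$Z_{\mathcal S}(t)\ge J\big(2^{-\sigma}+\tfrac12-o(1)\big).$$

Fix $0<z<2^{-\sigma}+1/2$, choose $J=\lfloor2^t/z\rfloor$, and let $i\to\infty$. Eventually $Z_{\mathcal S}(t)>2^t$, so Lemma 1 gives

$$\rho_n(\mathcal S)>t-\lg(J+2)=\lg z-o(1).$$

Since $z$ can be taken arbitrarily close to $3/2$, this proves (i).

(ii) Let $\operatorname{per}(x)\in\{1,\dots,n\}$ be the least period of $x$. Two occurrences of $x$ cannot start fewer than $\operatorname{per}(x)$ positions apart, so stationarity gives $P^*(x)\le1/\operatorname{per}(x)$. At most $2^p$ words have period $p$. Therefore

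$$d_n\le\frac{2^n}n+\sum_{p<n}2^p\Big(\frac1p-\frac1n\Big)=\frac{2^n}n\Big(1+O\Big(\frac1n\Big)\Big).$$

The source that repeats $x$ with a uniformly random phase is stationary and ergodic. It shows that $P^*(x)\ge1/n$ for every $x$, and that $P^*(0^n)=1$.

By Kraft's inequality, either all codewords have length $n$, or some codeword has length at least $n+1$. In both cases the redundancy is at least $n+1-\lg n$. Hence $1-O(1/n)\le\rho_n\le1$. ∎
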